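# The Minimax Regret of Learning to Coordinate under Convex Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much explicit knowledge about system constraints is worth to a team of reinforcement learning agents. The task structure is known, and an episode contains at most $H$ observed binary trials. Each trial carries one of $N$ labels, and the vector of outcome probabilities is known only to lie in a compact convex set $\mathcal G$. For every such set, we characterize the minimax regret over $T$ episodes, in the worst case over task structures, by a geometric quantity $\Psi$ called the *star value*. The regret is at least a constant times $\Psi$ and at most $H^5\,\mathrm{polylog}(NHT)\,(1+\Psi)$. If the probabilities are bounded away from 0 and 1 and $\Psi\le T/H^5$, the factor $H^5$ disappears. In contrast to earlier bounds for general model classes, no covering number of $\mathcal G$ appears. One algorithm attains the upper bounds for all $\mathcal G$.

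**Keywords:** multiagent system, coordination, reinforcement learning, prior knowledge, minimax regret, star number.

## 1. Introduction

Agents in a task-oriented environment usually know which constraints connect their activities, but not how strongly those constraints act. Chen, Yang, He and Goh [4] formalized this situation in the Fuzzy Subjective Task Structure model (FSTS). There, fuzzy degrees describe how far a method is exposed to hard and soft constraints, and the real impact of the degrees has to be learned. Their thesis is that modeling such information explicitly makes learning effective. Their analysis concerns convergence, and leaves open how many episodes good coordination takes and how this depends on what the agents know.

We study this question for all *convex* knowledge. A designer may know that failure becomes more likely as a degree grows, that similar methods have similar success rates, or that the rates are the output of a Takagi–Sugeno rule base. Each of these statements confines the unknown probabilities to a convex set, and so does any conjunction of them.

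General reinforcement learning theory does not give the value of such a set. Its upper bounds multiply a measure of exploration by a measure of estimation, typically the logarithm of a covering number [2, 8, 17, 20]. The corresponding general lower bounds lack the second factor. For nonparametric knowledge this factor grows as a power of $T$, so even the exponent of the regret is left undetermined.

We show that for convex knowledge about binary trials, the estimation factor can be replaced by a power of $\log(NHT)$. The resulting bound is matched by a multi-armed bandit, up to logarithms and a factor $H^5$. When the probabilities stay away from 0 and 1, it is matched up to logarithms alone at small average regret. In this sense no task structure, with any number of agents and states, is harder to learn than the hardest bandit that the same knowledge allows.

The main step is a minimax argument. It produces confidence bounds that are valid at every label and narrow at most labels, whichever model is true. Maximum-entropy exploration then turns "most labels" into a guarantee for every good policy.

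Section 2 gives the model. Section 3 states the two theorems, proves the lower bound and describes the algorithm, which Section 4 analyzes. Section 5 treats three kinds of knowledge. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Modeling coordination with prior knowledge

### 2.1. Environments

Let $X$ be a set of $N$ *labels*. The agents know a compact convex set $\mathcal G\subseteq[0,1]^X$ with more than one point. The true model $g\in\mathcal G$ is unknown.

An *environment* has a finite set $\Pi$ of joint policies. An episode under $\pi\in\Pi$ consists of at most $H$ *trials*, followed by a total reward in $[0,1]$. Given the past, a trial with label $x$ has outcome 1 with probability $g(x)$, and outcome 0 otherwise. Everything else is known. Whether another trial occurs, its label, and the reward are given functions of $\pi$, the earlier outcomes, and a random seed of known law drawn afresh in each episode.

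In an FSTS system, the seed selects the tasks. A trial decides whether a method succeeds or whether a soft relation takes effect, and its label lists the relevant fluents and fuzzy degrees. The set $\Pi$ is arbitrary, so it may consist of decentralized policies only.

A *mixture* $\mu$ is a distribution on $\Pi$, from which one policy is drawn per episode. Write $V_g(\mu)$ for its expected reward, $\pi^*$ for an optimal policy, and $V^*=V_g(\pi^*)$. A learner chooses a policy $\pi_t$ before each episode and afterwards sees the labels and outcomes. The *minimax regret* of $\mathcal G$ is

$$R^*=\sup_{\text{environments}}\ \inf_{\text{learners}}\ \sup_{g\in\mathcal G}\ \mathbb E\sum_{t=1}^T\bigl(V^*-V_g(\pi_t)\bigr).$$

Put $L=\lceil3\ln(2NHT)\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We say that $\mathcal G$ has *margin* $\kappa>0$ if $\mathcal G\subseteq[\kappa,1-\kappa]^X$, and a subscript $\kappa$ lets the constants depend on $\kappa$.

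### 2.2. Stars

The Hellinger distance $h$ between two outcome probabilities is given by

$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$

Always $|p-q|\le h(p,q)$, and with margin $\kappa$ also $h(p,q)\le|p-q|/\sqrt{2\kappa}$. Define

$$\gamma_m(p,q)=\min\{1,\ m|p-q|,\ \sqrt m\,h(p,q)\}.$$

A *star* of size $s$ consists of a center $f\in\mathcal G$, distinct labels $z_1,\dots,z_s$, and models $f_1,\dots,f_s\in\mathcal G$ with $f_j(z_j)\ne f(z_j)$. Its *gain* over $m$ trials and its *information* are

$$\gamma=\min_j\gamma_m\bigl(f(z_j),f_j(z_j)\bigr),\qquad I=\max_j\sum_{i=1}^sh^2\bigl(f(z_i),f_j(z_i)\bigr).$$

The *star value* of $\mathcal G$ is

$$\Psi=\sup\ \gamma\cdot\min\Bigl\{T,\frac{s}{mI}\Bigr\},\tag{1}$$

where the supremum is over all stars and all $m\in\{1,\dots,H\}$. Informally, each of $s$ alternatives promises a gain $\gamma$, and ruling them all out takes $s/(mI)$ episodes.

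## 3. Agent coordination through confidence bands

### 3.1. Learning objectives and main results

We first prove the lower bound, which sets the objective for the algorithm.

**Theorem 1.** *For every compact convex $\mathcal G$, we have $R^*\gtrsim\Psi$.*

*Proof.* Let TV denote total variation distance. We begin by showing that

$$\mathrm{TV}\bigl(\mathrm{Bin}(m,p),\mathrm{Bin}(m,q)\bigr)\gtrsim\gamma_m(p,q).\tag{2}$$

By symmetry let $p<q$ and $p+q\le1$. If $mq\le1$, the probabilities of seeing no 1 differ by at least $m(q-p)(1-q)^{m-1}\ge m(q-p)/e$.

Otherwise $m\ge2$. Put $a=(q-p)\sqrt{m/q}$, so that $a\ge\sqrt{m/2}\,h(p,q)$. Moving $p$ towards $q$ decreases TV, so it suffices to prove $\mathrm{TV}\gtrsim a$ when $a\le1$. Consider the characteristic function $(1-u+ue^{i\tau})^m$ at $\tau=1/\sqrt{mq}$, for $u\in[p,q]$. As $|1-u+ue^{i\tau}|^2\ge1-1/m$, its modulus is at least $1/2$. Its argument has derivative $m\sin\tau/|1-u+ue^{i\tau}|^2$ in $u$, and therefore changes by an amount in $[a/2,2a]$. The values at $p$ and $q$ thus differ by $\gtrsim a$, which gives (2).

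Now fix a star and $m$. Let $J$ be the set of indices $i$ with $\sum_jh^2(f(z_i),f_j(z_i))\le2I$. Then $|J|\ge s/2$. The midpoints $\bar f_j=(f+f_j)/2$ lie in $\mathcal G$, and at every label

$$h(f,\bar f_j)\ge h(f,f_j)/4,\qquad \mathrm{KL}(f\|\bar f_j)\le\chi^2(f\|\bar f_j)\le h^2(f,f_j).$$

For $i\in J$, let policy $\pi_i$ perform $m$ trials with label $z_i$. Its reward is $\frac12+\frac12(1_{E_i}-P_f(E_i))$, where the event $E_i$ maximizes $P_{\bar f_i}(E_i)-P_f(E_i)$. By (2), for some $\Delta\gtrsim\gamma$, each $\pi_i$ has value $1/2$ under $f$ and at least $1/2+2\Delta$ under $\bar f_i$. Add a *safe* policy with no trials and reward $1/2+\Delta$.

Let $T_0=\min\{T,s/(mI)\}$. If under $f$ a learner expects more than $T_0/64$ unsafe episodes, its regret exceeds $\Delta T_0/64$. Otherwise, by the chain rule, the divergence between the laws of its history under $f$ and $\bar f_j$, averaged over $j\in J$, is at most

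$$\frac2s\cdot m\cdot2I\cdot\frac{T_0}{64}\le\frac1{16}.$$

By the inequalities of Pinsker and Markov, under some $\bar f_j$ the learner plays the safe policy at least $T/2$ times with probability at least $1/2$. Its regret is then at least $\Delta T/4$. □

**Theorem 2.** *For every compact convex $\mathcal G$, every environment and every $g\in\mathcal G$, the algorithm of Sections 3.2–3.4 has expected regret*

$$\lesssim L^9H^5(1+\Psi).$$

*If $\mathcal G$ has margin $\kappa$, its expected regret is*

$$\lesssim_\kappa L^9\bigl(1+\Psi+H^5\Psi^2/T\bigr).$$

The algorithm does not need to know $\Psi$. The proof is given in Section 4.

### 3.2. Overview of the learning algorithm

The learner keeps a *band* $[g^-(x),g^+(x)]$ for each label. Bands start as $[0,1]$ and only shrink. Let $\mathcal G'$ be the convex set of models in $\mathcal G$ that lie in all the current bands. If $\mathcal G'$ becomes empty, the learner acts arbitrarily.

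The band of $x$ gives an interval $[p^-,p^+]$ for the probability of each of the two outcomes. Define

$$D=g^+-g^-,\qquad U=\min\{g^+,1-g^-\},\qquad w=D^2/U\quad(0/0=0).$$

An outcome at $x$ is *settled* if $D(x)\le p^-/H$. A trial is *counted* if all earlier outcomes in its episode are settled. Let $\nu_{f,\mu}(x)$ be the expected number of counted trials with label $x$ under model $f$ and mixture $\mu$. We regard it as a measure on $X$, of mass at most $H$. Each label is given the *charges*

$$a_\varepsilon=\min\{D,w/\varepsilon\},\qquad b=\min\{1,8H^2w\},\qquad k_\varepsilon=a_\varepsilon+b .$$

We use four elementary facts.

**F1** We have $w\le D\le U$. For $p,q$ in the band, $(p-q)^2/(4U)\le h^2(p,q)\le2w$.

**F2** As bands shrink, $D,U,w$ and the charges do not increase, and settled outcomes stay settled. For $w$, note that it is the larger of the two numbers $p^+(1-p^-/p^+)^2$.

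**F3** Under any $f\in\mathcal G'$, a trial with label $x$ has an unsettled outcome with probability at most $b(x)$. If some outcome at $x$ is unsettled, then $D(x)\le b(x)$. Indeed, such an outcome has $p^+\le2HD$, so $D\le p^+\le4H^2D^2/p^+\le4H^2w$.

**F4** For $f,f'\in\mathcal G'$ we have $\nu_{f,\mu}\le e\,\nu_{f',\mu}$, because each settled outcome contributes a likelihood ratio of at most $1+1/H$.

Learning proceeds in *phases* $\varepsilon=1,\frac12,\frac14,\dots$, each made of *sweeps*, and stops after $T$ episodes. At the start of a sweep, the learner picks any $\hat g\in\mathcal G'$ and sets

$$\hat\nu_\mu=\nu_{\hat g,\mu},\qquad \underline V(\mu)=V_{\hat g}(\mu)-2\langle\hat\nu_\mu,k_{2\varepsilon}\rangle .$$

A mixture is *admissible* if $\underline V(\mu)\ge\max\underline V-26A\varepsilon$, where $A=C_0L^2$ and $C_0$ is a large absolute constant. In the first phase all mixtures are admissible. The admissible mixtures form a compact convex set. This set, $\hat g$, and the meaning of "counted" stay fixed during the sweep.

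### 3.3. The halving procedure

The procedure receives numbers $d,v,\ell$ and a set $S$ of labels with $D\le d$. It reduces $D$ to $d/2$ on all of $S$ except a part that is rarely visited.

We first define its estimator. Let $\eta=1/400$. Take labels $z_0,\dots,z_n\in S$, possibly repeated, and a sign $\varsigma=\pm1$. For functions $t_{ji}:\{0,1\}\to(0,\infty)$, $i\neq j$, put

$$c_j=\max_{f\in\mathcal G'}\Bigl\{\frac{\varsigma f(z_j)}d+\frac1v\sum_{i\ne j}\bigl(\mathbb E_{f,z_i}[1/t_{ji}]-1\bigr)\Bigr\},$$

$$\xi_j(f)=c_j-\frac{\varsigma f(z_j)}d+\frac1v\sum_{i\ne j}\bigl(\mathbb E_{f,z_i}[t_{ji}]-1\bigr),$$

where $\mathbb E_{f,z}$ averages over an outcome that equals 1 with probability $f(z)$. Since $t+1/t\ge2$, we have $\xi_j\ge0$ on $\mathcal G'$.

Choose $t$ to minimize $\max_{f\in\mathcal G'}\sum_j\xi_j(f)$ to within $\eta$. This objective is convex in $t$ and invariant under permutations of the indices that preserve labels. By averaging, we take $t_{ji}$ to depend only on the multiset of labels and on $z_j$ and $z_i$.

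Given a *group* of trials $(z_i,y_i)_{i=1}^n$ and a target $x=z_0$, the estimate of $\varsigma g(x)/d$ is

$$Y=c_0+\frac1v\sum_{i=1}^n\ln t_{0i}(y_i).\tag{3}$$

We call $\xi=\xi_0(g)$ its *excess*. The target need not have been observed.

Let $K=\lceil16L/v\rceil$ and $\varphi(a)=a\ln(eH/a)$, with $\varphi(0)=0$. One *round* of the procedure has five steps.

**S1** If $\hat\nu_\mu(S)\le\ell$ for every admissible $\mu$, stop. The labels still in $S$ are *left behind*.

**S2** Choose an admissible $\mu$ that maximizes $\sum_{x\in S}\varphi(\hat\nu_\mu(x))$.

**S3** Run $M=\lceil\hat s(H+K)/\hat\nu_\mu(S)\rceil$ episodes of $\mu$. Give each an independent uniform shift $o\in\{1,\dots,H+K\}$, and assign its $i$-th trial to slot $o+i$. For each of the $K$ slots $H+1,\dots,H+K$, form a group from the counted trials in that slot whose labels are in $S$.

**S4** For each $x\in S$ and each sign, let $\bar Y$ be the average of (3) over the $K$ groups. Shrink the band of $x$ by imposing $\varsigma g(x)\le d(\bar Y+1/16)$.

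**S5** Remove from $S$ the labels with $D\le d/2$, and return to S1.

In each call, the parameter $\hat s$ starts at 1 and doubles every $\lceil C_1L^2\rceil$ rounds, where $C_1$ is a large absolute constant. The shifts give all groups the same distribution while keeping the trials of each episode in their causal order.

### 3.4. Coarse-grained and fine-grained sweeps

A sweep in phase $\varepsilon$ passes through the levels $d=1,\frac12,\dots$ with $d\ge\varepsilon/H^5$. At each level it first replaces every band by the range of $f(x)$ over $f\in\mathcal G'$. It then forms, for each $u\in\{1,\frac12,\dots,d\}$, the *block*

$$S=\{x:\ d/2<D(x)\le d,\ \ u/2<U(x)\le u\},$$

and calls the halving procedure on it with $v=d^2/u$. Note that $d^2\le v\le d$, and that $w\le2v$ on $S$. The two kinds of sweep differ only in $\ell$:

$$\ell_{\rm coarse}=\frac{\varepsilon}{H^2\min\{1,H^2v\}},\qquad \ell_{\rm fine}=\max\Bigl\{\frac\varepsilon d,\frac{\varepsilon^2}v\Bigr\}.\tag{4}$$

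A phase consists of $H+1$ coarse-grained sweeps followed by one fine-grained sweep. The former settle the outcomes that an optimal policy is likely to meet, and the latter supplies the precision needed to compare policies. On reaching the first phase with $\varepsilon<1/T$, the learner instead plays one admissible mixture until the end.

## 4. Theoretical analysis of the learning algorithm

Four propositions lead to Theorem 2. The first bounds the error in the value of a policy. The second connects the estimator with stars. The third bounds the length of a call, and the fourth shows that only good mixtures are played.

We use the following case of Sion's minimax theorem [18]. Let $P$ and $Q$ be convex subsets of Euclidean spaces, with $Q$ compact. If $F$ is continuous on $P\times Q$, convex in its first argument and concave in its second, then $\inf_P\max_QF=\max_Q\inf_PF$.

**Proposition 1.** *If $g,\hat g\in\mathcal G'$, then for every $\mu$ and $\varepsilon>0$,*

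$$|V_g(\mu)-V_{\hat g}(\mu)|\le\varepsilon+2\langle\nu_{\hat g,\mu},k_\varepsilon\rangle .$$

*Proof.* Write $\nu=\nu_{\hat g,\mu}$. Cut the episode just after its first unsettled outcome, and let $P$ and $Q$ be the resulting laws under $\hat g$ and $g$. By coupling and F3, the values differ by at most $\mathrm{TV}(P,Q)+\langle\nu,b\rangle$.

Let $X_1$ contain the labels that have an unsettled outcome or satisfy $D\le w/\varepsilon$, and let $X_2$ contain the rest. Let $Q_i$ be the law that uses $g$ on $X_i$ and $\hat g$ elsewhere. On the support of $P$, the likelihood ratio of $Q$ is the product $\Lambda_1\Lambda_2$ of those of $Q_1$ and $Q_2$. Since $(1-\Lambda_1\Lambda_2)_+\le(1-\Lambda_1)_++(1-\Lambda_2)_+$,

$$\mathrm{TV}(P,Q)\le\mathrm{TV}(P,Q_1)+\mathrm{TV}(P,Q_2).$$

By coupling and F3, the first term is at most $\sum_{X_1}\nu D\le\sum_{X_1}\nu k_\varepsilon$.

On $X_2$ both outcomes have probability at least $U/2$, so $\mathrm{KL}(\hat g\|g)\le D^2/(g(1-g))\le4w\le4\varepsilon k_\varepsilon$. By the chain rule and Pinsker's inequality, the second term is at most $(2\varepsilon\sum_{X_2}\nu k_\varepsilon)^{1/2}\le\varepsilon+\sum_{X_2}\nu k_\varepsilon$. □

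Let $s_{d,v}$ be the largest size of a star in $\mathcal G$ such that, for all $j$,

$$|f_j(z_j)-f(z_j)|\ge\eta d,\qquad h^2\bigl(f(z_j),f_j(z_j)\bigr)\ge\eta^2v/4,\qquad I\le5v.\tag{5}$$

When a block is formed, the endpoints of its bands are attained in $\mathcal G$. By F1, a nonempty block therefore has $s_{d,v}\ge1$.

**Proposition 2.** *In any call, for all $z_0,\dots,z_n\in S$, both signs and every $f\in\mathcal G'$,*

$$\sum_{j=0}^n\xi_j(f)\le2\eta(n+1)+5s_{d,v}/\eta^2 .$$

*Proof.* The objective $\max_f\sum_j\xi_j(f)$ is the maximum, over $f,f_0,\dots,f_n\in\mathcal G'$, of

$$\sum_j\Bigl\{\frac{\varsigma(f_j-f)(z_j)}d+\frac1v\sum_{i\ne j}\bigl(\mathbb E_{f,z_i}[t_{ji}]+\mathbb E_{f_j,z_i}[1/t_{ji}]-2\bigr)\Bigr\}.$$

This expression is convex in $t$ and affine in the models, and $\mathcal G'$ is compact and convex. We may therefore take the infimum over $t$ first. Since $\inf_{t>0}(pt+q/t)=2\sqrt{pq}$, the infimum of the objective equals

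$$\max_{f,f_0,\dots,f_n}\ \sum_j\Bigl\{\frac{\varsigma(f_j-f)(z_j)}d-\frac1v\sum_{i\ne j}h^2\bigl(f(z_i),f_j(z_i)\bigr)\Bigr\}.\tag{6}$$

Each term of the outer sum is at most 1. Call $j$ *large* if its term exceeds $\eta$. For such $j$ we have $|(f_j-f)(z_j)|>\eta d$, and the inner sum is less than $v$. By F1, $h^2(f(z_j),f_j(z_j))$ lies between $\eta^2v/4$ and $4v$.

Every other occurrence of the label $z_j$ adds at least $\eta^2v/4$ to the inner sum, so that label occurs at most $1+4/\eta^2\le5/\eta^2$ times. Keeping one large index for each label gives a star satisfying (5). Hence there are at most $5s_{d,v}/\eta^2$ large indices, and (6) is at most $\eta(n+1)+5s_{d,v}/\eta^2$. The chosen $t$ loses at most a further $\eta$. □

The point of Proposition 2 is that one choice of $t$ serves every center $f$. The learner never has to locate the true model within a cover of $\mathcal G$.

**Proposition 3.** *With probability at least $1-1/T$, throughout the $T$ episodes $g\in\mathcal G'$ and every call uses*

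$$\lesssim L^4\,s_{d,v}\,(1/v+H)/\ell$$

*episodes.*

*Proof.* *Validity.* Condition on the history before a round, and suppose $g\in\mathcal G'$. If the round is interrupted at episode $T$, imagine it completed. Fix $x$ and a sign, and put $\theta=\varsigma g(x)/d$.

The episodes of the round are independent, so we may reveal first all shifts, policies and seeds, and then the outcomes slot by slot. The labels of a group are determined before its slot. Its outcomes come from distinct episodes and are conditionally independent. Using $a\le e^{a-1}$ and the definitions of $c_0$ and $\xi$, we obtain, conditionally on the earlier slots,

$$\mathbb E\,e^{v(\theta-Y)}\le1,\qquad \mathbb E\,e^{v(Y-\theta-\xi)}\le1 .$$

Multiply over the $K$ groups and apply Markov's inequality. Except with probability $2e^{-L}$,

$$-1/16\le\bar Y-\theta\le\bar\xi+1/16,\tag{7}$$

where $\bar\xi$ is the average excess. When (7) holds for both signs, the new band contains $g(x)$ and has length at most $d(\bar\xi^++\bar\xi^-+1/4)$. So if (7) holds for all targets, the labels that remain in $S$ belong to

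$$B=\{x\in S:\ \bar\xi^++\bar\xi^->1/4\}.$$

*Progress in one round.* Let $\rho$ be the normalized restriction of $\nu_{g,\mu}$ to $S$. Each episode contributes the label $x\in S$ to a given group with probability $\nu_{g,\mu}(x)/(H+K)$. The size $n$ of the group is therefore binomial, with mean at least $\hat s/e$ by F4, so that $\mathbb E[1/(n+1)]\le e/\hat s$. Given $n$, its labels are independent with law $\rho$.

Draw an independent target from $\rho$. The $n+1$ labels are exchangeable, so Proposition 2 gives

$$\mathbb E\,\xi\le2\eta+\frac{5e\,s_{d,v}}{\eta^2\hat s}\le3\eta\qquad\text{once }\hat s\ge5e\,s_{d,v}/\eta^3 .$$

As $\xi\ge0$, Markov's inequality then gives $\mathbb E\rho(B)\le24\eta$. By F4,

$$\mathbb E\,\hat\nu_\mu(B)\le24e^2\eta\,\hat\nu_\mu(S)\le\hat\nu_\mu(S)/2.\tag{8}$$

*Termination.* Let $\Phi(S)$ be the maximum in S2. On $[0,H]$ the function $\varphi$ is concave and increasing, with $\varphi(a)\ge a$ and $\varphi(a/2)=\frac12\varphi(a)+\frac12a\ln2$. Evaluate the objective for $S$ at the equal mixture of $\mu$ and a maximizer for $B$. Using concavity on $B$ and monotonicity on $S\setminus B$, we get

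$$\Phi(S)\ge\tfrac12\Phi(S)+\tfrac12\Phi(B)+\tfrac12\ln2\cdot\hat\nu_\mu(S\setminus B),$$

that is,

$$\Phi(B)\le\Phi(S)-\ln2\cdot\hat\nu_\mu(S\setminus B).\tag{9}$$

While the call runs, $\Phi(S)>\ell\ge1/(TH^2)$. Put $a=\hat\nu_\mu(S)$. Jensen's inequality gives $\Phi(S)\le a\ln(eHN/a)\le2\sqrt{eHNa}$. Hence $\ln(eHN/a)\lesssim L$, and

$$\hat\nu_\mu(S)\gtrsim\Phi(S)/L>\ell/L.\tag{10}$$

Set the potential $\Phi$ to zero when the call ends, the episodes run out, or (7) fails. It starts at no more than $H\ln(eN)$. Once $\hat s\ge5e\,s_{d,v}/\eta^3$, inequalities (8)–(10) multiply its expectation by at most $1-c/L$ in each round, for an absolute $c>0$. If $C_1$ is large, the potential is therefore zero after $\lceil C_1L^2\rceil$ more rounds, except with probability $e^{-L}$.

In that case the values of $\hat s$ sum to $\lesssim L^2s_{d,v}$. By (10), a round uses $\lesssim\hat s(H+K)L/\ell$ episodes, which gives the stated length.

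At most $T$ rounds, and at most $T$ calls that use an episode, are started. The total failure probability is thus at most $(4N+1)Te^{-L}\le1/T$. □

**Proposition 4.** *As long as $g\in\mathcal G'$, in every sweep of phase $\varepsilon$ the policy $\pi^*$ is admissible, and every admissible mixture has value at least $V^*-52A\varepsilon$. The same holds in the final phase.*

*Proof.* We show by induction that, in addition, at the end of phase $\varepsilon$,

$$\mathbb E\sum_ik_\varepsilon(x_i)\le A\varepsilon.\tag{11}$$

Here $x_1,x_2,\dots$ are all the labels in a fresh episode of $\pi^*$ under $g$, and the bands are held fixed.

The claims of the proposition are trivial in the first phase. In a later phase, (11) for $2\varepsilon$, together with F2 and F4, gives $\langle\hat\nu_{\pi^*},k_{2\varepsilon}\rangle\le2eA\varepsilon$. By Proposition 1,

$$\underline V(\mu)\le V_g(\mu)+2\varepsilon\ \text{ for all }\mu,\qquad \underline V(\pi^*)\ge V^*-24A\varepsilon .$$

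Both claims follow.

To prove (11), consider one sweep and write $\nu^*=\nu_{g,\pi^*}$ for its counted trials. It has $\lesssim L^2$ blocks. By S1 and F4, each leaves behind a set of $\nu^*$-mass at most $e\ell$. On that set, by (4) and F2,

$$b\le\frac{16\varepsilon}{H^2\ell_{\rm coarse}},\qquad a_\varepsilon\le\frac{2\varepsilon}{\ell_{\rm fine}} .$$

A label that is never left behind ends with $w\le D\le\varepsilon/H^5$. So, with the charges at the end of the sweep,

$$\langle\nu^*,b\rangle\lesssim L^2\varepsilon/H^2\ \text{ (coarse)},\qquad\langle\nu^*,a_\varepsilon\rangle\lesssim L^2\varepsilon\ \text{ (fine)}.\tag{12}$$

Let $\sigma_j$ be the index of the first outcome of the fresh episode that is unsettled at the start of sweep $j$, or $\infty$ if there is none. Then $\sigma_1\le\sigma_2\le\cdots$. If $\sigma_j=\sigma_{j+1}<\infty$, some trial counted in sweep $j$ has an outcome that is still unsettled after that sweep. For $j\le H$, F3 and (12) show that this has probability $\lesssim L^2\varepsilon/H^2$.

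If $\sigma_{H+1}<\infty$, two consecutive terms among $\sigma_1,\dots,\sigma_{H+1}$ are equal. Hence $P(\sigma_{H+1}<\infty)\lesssim L^2\varepsilon/H$. On this event the sum in (11) is at most $2H$. Outside it, every trial is counted in both of the last two sweeps, and (12) applies. The expectation in (11) is therefore $\lesssim L^2\varepsilon$, with a constant that does not depend on $C_0$. We take $C_0\ge1$ at least as large as this constant. □

*Proof of Theorem 2.* We work on the event of Proposition 3, whose complement adds at most 1 to the expected regret. By Proposition 4, an episode in phase $\varepsilon$ costs $\lesssim L^2\varepsilon$. For any $\varepsilon_1>0$, the phases with $\varepsilon<\max\{\varepsilon_1,1/T\}$ therefore cost $\lesssim L^2(\varepsilon_1T+1)$ in total.

There are $\lesssim L$ other phases. Consider a call in one of them that uses an episode, so that $\ell<H$. Write $s=s_{d,v}$. The call costs $\lesssim L^6Z$, where

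$$Z=\varepsilon s(1/v+H)/\ell .$$

The total regret is thus

$$\lesssim L^2(\varepsilon_1T+1)+L^9\bigl(\max Z_{\rm fine}+H\max Z_{\rm coarse}\bigr).\tag{13}$$

Below, $C$ is a large absolute constant, and we always take $\varepsilon_1\ge C\Psi/T$.

*Fine-grained calls.* Take a star of size $s$ satisfying (5), and let $m=\lceil\ell\rceil\le H$. Its gain satisfies $\gamma\gtrsim\min\{1,md,\sqrt{mv}\}\ge\varepsilon$. So $\gamma T>\Psi$, and (1) forces $\gamma s/(5mv)\le\Psi$.

We also have $\gamma/m\gtrsim\varepsilon/\ell$. If $\ell\ge1$, this follows from $m\le2\ell$. If $\ell<1$, it follows from $m=1$ and $\gamma\gtrsim d\ge\varepsilon/\ell$. Hence $\varepsilon s/(\ell v)\lesssim\Psi$. Since $v\le1$ and $\varepsilon/\ell\le1$,

$$Z_{\rm fine}\lesssim\Psi+H\min\{\Psi,s\}.\tag{14}$$

*Coarse-grained calls.* From (4) and $\ell<H$ we get

$$Z_{\rm coarse}\le2H^4s,\qquad v>\varepsilon/H^5.\tag{15}$$

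*The general bound.* Take $\varepsilon_1=CH^5\Psi/T$. With $m=1$, the star of a coarse-grained call has gain $\gamma\gtrsim d\ge v>\varepsilon/H^5$. Again $\gamma T>\Psi$, so $\Psi\ge\gamma s/(5v)\gtrsim s$. The first bound follows from (13)–(15).

*The bound with a margin.* Put $\varepsilon_0=C_\kappa\Psi/T$ with $C_\kappa\ge C$ large, and take $\varepsilon_1=\max\{\varepsilon_0,H^4\varepsilon_0^2\}$. Every call under consideration has $\varepsilon_0\le1$ and $v\ge\varepsilon_0^2/H$. For a fine-grained call the latter follows from $\ell<H$, and for a coarse-grained call from (15).

In the star of the call, replace $f_j$ by $f+(f_j-f)\varepsilon_0/\sqrt{Hv}$, which lies in $\mathcal G$. Since $h(p,q)\asymp_\kappa|p-q|$, the new star has information $\lesssim_\kappa\varepsilon_0^2/H$ and gain $\gtrsim_\kappa\varepsilon_0$ over $H$ trials. Therefore

$$\Psi\gtrsim_\kappa\varepsilon_0\min\{T,s/\varepsilon_0^2\}.$$

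For large $C_\kappa$ the minimum cannot be $T$, so $s\lesssim_\kappa\Psi^2/T$. The second bound follows from (13)–(15). □

## 5. Applications: three kinds of constraint knowledge

Throughout this section $\mathcal G$ has margin $\kappa$. The star value then reduces to a scale-sensitive star number of the kind used in [9]. Let $\mathfrak s(r)$ be the largest size of a star with

$$|(f_j-f)(z_j)|\ge r,\qquad\sum_{i\ne j}(f_j-f)(z_i)^2\le r^2\quad\text{for all }j,$$

or 0 if there is none. Moving the $f_j$ towards $f$ shows that $\mathfrak s$ is nonincreasing. Put

$$\varepsilon_T=\sup\{\varepsilon\in(0,1]:\ \mathfrak s(\varepsilon/\sqrt H)\ge\varepsilon^2T\}.$$

**Proposition 5.** *If $\mathcal G$ has margin $\kappa$, then $\Psi\asymp_\kappa\varepsilon_TT$. Consequently,*

$$\varepsilon_TT\ \lesssim_\kappa\ R^*\ \lesssim_\kappa\ L^9\bigl(1+\varepsilon_TT+H^5\varepsilon_T^2T\bigr).$$

*Proof.* Suppose $\mathfrak s(r)\ge\varepsilon^2T$ with $r=\varepsilon/\sqrt H$. Take such a star and move each $f_j$ towards $f$ until $|(f_j-f)(z_j)|=r$. Then $I\lesssim_\kappa r^2$, and (1) with $m=H$ gives $\Psi\gtrsim_\kappa\varepsilon T$.

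Conversely, take any star and any $m\le H$. Let $\delta=\min_j|(f_j-f)(z_j)|$ and $\varepsilon=\min\{1,\sqrt m\,\delta\}$, so that $\gamma\lesssim_\kappa\varepsilon$. Keep each index independently with probability $\delta^2/(2I)$. For a kept index $j$, with probability at least $1/2$ the squares $(f_j-f)(z_i)^2$ over the other kept indices sum to at most $\delta^2$. Hence $\mathfrak s(\delta)\ge s\delta^2/(4I)$, and this star contributes

$$\lesssim_\kappa\min\{\varepsilon T,\ \mathfrak s(\varepsilon/\sqrt H)/\varepsilon\}$$

to (1). If $\varepsilon\le2\varepsilon_T$, the first term is at most $2\varepsilon_TT$. Otherwise $\mathfrak s(\varepsilon/\sqrt H)\le\mathfrak s(2\varepsilon_T/\sqrt H)<4\varepsilon_T^2T$, and the second term is at most $2\varepsilon_TT$. □

*Fuzzy rule bases.* Suppose $\mathcal G$ has affine dimension at most $n$. This holds when $g$ is the output of $n$ Takagi–Sugeno rules with known premises and unknown constant consequents. For a star counted by $\mathfrak s(r)$, the matrix with entries $(f_j-f)(z_i)/(f_j-f)(z_j)$ has trace $s$, squared Frobenius norm at most $2s$, and rank at most $n$. Hence $s^2\le2sn$, so $\mathfrak s(r)\le2n$, and the regret is

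$$\lesssim_\kappa L^9\bigl(\sqrt{nT}+H^5n\bigr).$$

*Similarity kernels.* Suppose $\mathcal G$ lies in a translate of the unit ball of a reproducing kernel Hilbert space. Let $\Gamma$ be the maximum of $\ln\det(\mathrm{Id}+G)$ over Gram matrices $G$ of at most $4HT$ labels, with repetitions allowed. For a star counted by $\mathfrak s(r)$, with Gram matrix $G$,

$$[G(G+r^2\mathrm{Id})^{-1}]_{jj}=\max_{\psi\ne0}\frac{\psi(z_j)^2}{\sum_i\psi(z_i)^2+r^2\|\psi\|^2}\ge\frac16,$$

as $\psi=f_j-f$ shows. Summing over $j$ gives $s\le6\ln\det(\mathrm{Id}+G/r^2)$.

Now let $r=\varepsilon/\sqrt H$ and $\mathfrak s(r)\ge\varepsilon^2T\ge1$. Keep $\lceil\varepsilon^2T\rceil$ labels of the star and repeat each $\lceil1/r^2\rceil$ times. This makes at most $4HT$ labels, so $\varepsilon^2T\le6\Gamma$. The regret is therefore

$$\lesssim_\kappa L^9\bigl(\sqrt{(1+\Gamma)T}+H^5(1+\Gamma)\bigr).$$

*Monotone impact.* Let the labels be $N$ grades of a fuzzy degree, and let $\mathcal G$ contain all nondecreasing functions into $[1/4,3/4]$. Sort the labels of a star counted by $\mathfrak s(r)$. Among any four of them other than $z_j$, one has $|f_j-f|\le r/2$. Monotonicity then gives $f(z_{j+4})-f(z_{j-4})\ge r/2$ for $4<j\le s-4$. Summing, we get $s\le8+8/r$.

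A staircase with steps $r$, lowered at one label at a time, gives $\mathfrak s(r)\ge\min\{N,\lfloor1/(2r)\rfloor\}$. So for $N\ge(HT)^{1/3}$ and $T\ge H^{16}$,

$$H^{1/6}T^{2/3}\lesssim R^*\lesssim L^9H^{1/6}T^{2/3}.$$

## 6. Related work

The question studied here comes from [4], as do the names of the two kinds of sweep. Epshteyn and DeJong [7] proposed using qualitative constraints on transition probabilities to reduce exploration. Dann et al. [5] bound regret under a different kind of knowledge, which supplies extra observations.

For general model classes, the bounds of [2, 17, 20] contain the product of an eluder dimension and a log-covering number. They allow unknown transitions with many outcomes, which we do not. Within our model, Theorem 2 removes the covering number and replaces the eluder dimension by a star number. The latter can be much smaller: the monotone class of Section 5 has eluder dimension $N$.

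The decision-estimation coefficient [8] gives upper and lower bounds for each fixed decision problem, but they are separated by an estimation term. For convex model classes, [3] obtains bounds that match up to a polynomial. Our statement is of a different form. We fix the knowledge and take the worst environment, and the bounds then match as in Theorems 1 and 2. Convexity of $\mathcal G$ also does not make the set of episode laws convex when $H>1$.

For a single step with finitely many actions, the rates $\sqrt{nT}$ and $\sqrt{\Gamma T}$ are known [1, 19], and $T^{2/3}$ is familiar from pricing [16]. For linear mixture decision processes the established rate is $n\sqrt T$ [21]. The matching lower bound uses exponentially many actions, so it is consistent with Section 5, where $\log N$ enters through $L$.

### 6.1. Sources of the techniques

The star number was introduced by Hanneke and Yang [10], and a scale-sensitive version by Foster et al. [9]. Estimators that are affine in the data and come from a saddle point are due to Donoho [6] and, in the exponential form of (3), to Juditsky and Nemirovski [13]. The leave-one-out argument goes back to [11], and repeatedly inferring a constant fraction of the remaining points follows [14]. Maximum-entropy exploration was studied in [12]. Settled outcomes are a variant of the known states of [15]. Theorem 1 uses the usual change-of-measure argument for bandits.

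The steps we have not seen elsewhere are the joint saddle point of Proposition 2, whose dual is a star, the shifted groups in S3, and their combination with the entropy inequality (9).

## 7. Conclusion

We characterized the cost of learning to coordinate when the task structure is known and the probabilities of its binary trials lie in a known convex set. For bounded horizon, the star value gives the worst-case minimax regret for every such set, up to logarithmic factors and an additive logarithmic term. With a margin and at small average regret, it also gives the dependence on the horizon. This turns the thesis of [4] into a quantitative statement: convex constraint knowledge helps to the extent that it excludes large stars.

Several questions remain. We have not determined the exact dependence on $H$ without a margin or early in learning. We make no claim for nonconvex knowledge or for trials with many outcomes. Finally, the results concern the number of episodes only. The optimization problems in the algorithm are convex, but they range over mixtures of joint policies, and their cost depends on the difficulty of planning in the given task structure.
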